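# Optimal Dilution of the Hopfield Model: Chebyshev and Hermite Staircases

Claude

*Autonomous unpublished manuscript*

We ask how closely the Hopfield Hamiltonian with $m$ random patterns can be approximated, uniformly in the spin configuration, by a network with $d=pN$ synapses per neuron, when the graph and the weights may depend on the patterns. For $p\to0$ we prove the following. (1) We find the order of the smallest error for all $m=o(N)$ and all $d\to\infty$, with and without the constraint that synapses keep their Hebbian signs. (2) For local dilution rules we find the sharp constant, which is a step function of the parameters. If $M=m/(2\ln(1/p))$, $m\ge(\ln N)^2$ and $M^k\ll d\ll M^{k+2}$ with $k$ odd, the optimal error is asymptotic to $kP_*(M/d)^{1/2}$, where $P_*$ is the Parisi constant. Under the sign constraint there is a second staircase, with steps at $d=m^3,m^7,m^{11},\dots$ and heights given by Gauss–Hermite quadrature. The sharp lower bounds rest on a comparison of strongly dependent couplings with those of the Sherrington–Kirkpatrick model.

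**KEY WORDS:** Hopfield model; dilution; matrix sparsification; spin glasses; orthogonal polynomials.

## 1. INTRODUCTION

In the Hopfield model [17], $m$ patterns are stored in a network of $N$ neurons by means of the Hamiltonian

$$H_J(\sigma)=-\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad J_{ij}=\frac1N(\xi_i,\xi_j)=\frac1N\sum_{\mu=1}^m\xi_i^\mu\xi_j^\mu \tag{1.1}$$

Here $\sigma\in\mathcal S^N$ with $\mathcal S=\{-1,1\}$, and $\xi_1,\dots,\xi_N$ are independent and uniform on $\mathcal S^m$. All coupling matrices in this paper are real and symmetric with zero diagonal. We measure them by the norm

$$\|R\|=\frac1N\max_{\sigma\in\mathcal S^N}|H_R(\sigma)| \tag{1.2}$$

At any temperature, $\|B-J\|$ is the supremum over all external fields of the difference between the free energies per site of $B$ and $J$.

Bovier and Gayrard [7] showed that most synapses can be discarded. They kept each one with probability $p$, independently of the patterns, and multiplied the survivors by $1/p$. Their central estimate says that the resulting error (1.2) is at most of order $(m/d)^{1/2}$, where $d=pN$. They deduced that the thermodynamics is unaffected when $m\ll d$. This estimate suggests an extremal problem. *Among all networks with $d$ synapses per neuron, how close can one come to the Hopfield Hamiltonian, and which synapses should be kept?*

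Let us review the work closest to this question. The free energy of the fully connected model has recently been computed [2], and storage capacities on graphs independent of the patterns are studied in ref. 19. Pruning that depends on the patterns has been examined through its effect on retrieval. Following the analysis of nonlinear synapses by Sompolinsky [25], Chechik *et al.* [10] found that the best strategy is to delete the weakest synapses. Mimura *et al.* [20] found that the capacity per synapse then diverges logarithmically as $p\to0$. These criteria concern configurations near the stored patterns. That nonlinear synapses also store products of patterns goes back to van Hemmen *et al.* [16].

Uniform approximation is the subject of matrix sparsification [1, 8]. Gittens and Tropp [14] treat a norm equivalent to (1.2) under unbiased sampling of the entries, and for $J$ their bound is again of order $(m/d)^{1/2}$. Lower bounds valid for all sparse matrices are known in the spectral norm for specially constructed matrices [8] and for the all-ones matrix [5], which is essentially the case $m=1$. The role of the Parisi constant in that case was brought out in refs. 12 and 11. We know of no earlier determination of the optimal error for growing $m$.

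We now fix notation. We assume throughout that, as $N\to\infty$,

$$p\to0,\qquad d=pN\to\infty,\qquad m/N\to0 \tag{1.3}$$

and we put

$$L=\ln(1/p),\qquad M=\max\{1,\,m/(2L)\} \tag{1.4}$$

Let $\Delta=\Delta(p)$ be the minimum of $\|B-J\|$ over all $B$ with at most $p\binom N2$ nonzero entries above the diagonal. Call $B$ *sign-preserving* if $B_{ij}=\varepsilon_{ij}J_{ij}$ with $\varepsilon_{ij}\ge0$, as in ref. 7. Let $\Delta^+$ be the minimum under this additional constraint.

We also consider dilutions in which each synapse knows only its own strength and its own coin. Let $W_{ij}=W_{ji}$ be independent uniform variables on $[0,1]$, independent of the patterns. A *local rule* is a measurable function $\phi$, giving the network

$$B_{ij}=\frac1N\phi\big((\xi_i,\xi_j),W_{ij}\big),\qquad\text{subject to}\quad \mathbb P(B_{12}\neq0)\le p \tag{1.5}$$

Random dilution, thresholding and clipping are all of this form. Let $D=D(p)$ be the infimum of $\mathbb E\|B-J\|$ over local rules, and $D^+$ the infimum over sign-preserving ones. We write $x\asymp y$ if $x/y$ lies between two positive absolute constants for large $N$, and $x\ll y$ if $x/y\to0$.

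**Theorem 1.** Assume (1.3). Then

$$\mathbb E\Delta\asymp D\asymp\min\left\{1,\ \sqrt{\frac md},\ \sqrt{\frac Md}\left(1+\frac{\ln d}{\ln 2M}\right)\right\} \tag{1.6}$$

$$\mathbb E\Delta^+\asymp D^+\asymp\min\left\{1,\ \sqrt{\frac md},\ \sqrt{\frac Md}+d^{-1/3}\right\} \tag{1.7}$$

Moreover, $\Delta/\mathbb E\Delta$ and $\Delta^+/\mathbb E\Delta^+$ tend to one in probability.

*Remark.* Let $d=N^\kappa$ with $0<\kappa<1$, and let $m\le d$. The bound of ref. 7 is then of optimal order among sign-preserving networks if and only if $m=O(d^{1/3})$. It is of optimal order among all networks if and only if $\ln m=O(\sqrt{\ln N})$. Between these two thresholds, knowledge of the patterns improves the order of the error only if some synapses are reversed.

For the sharp result, let

$$P_*=\lim_{N\to\infty}N^{-3/2}\,\mathbb E\max_\sigma\sum_{i<j}g_{ij}\sigma_i\sigma_j\approx0.763 \tag{1.8}$$

where the $g_{ij}$ are independent standard Gaussians. This is the ground-state constant of the Sherrington–Kirkpatrick (SK) model [15, 3]. Let $\mu_n$ be the Gauss quadrature measure with $2n+1$ nodes for the standard normal law, and put

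$$G_n=\int|x|\,d\mu_n(x) \tag{1.9}$$

Then $G_1=3^{-1/2}$ and $G_2\approx0.666$, and $G_n$ increases strictly to $(2/\pi)^{1/2}$.

**Theorem 2.** Assume (1.3) and $m\ge(\ln N)^2$.

(i) Let $k\ge1$ be a fixed odd integer, let $M^k\ll d\ll M^{k+2}$, and put $\gamma=k(M/d)^{1/2}$. Then

$$\lim\frac D\gamma=P_*,\qquad \frac1\pi\le\liminf\frac{\mathbb E\Delta}\gamma\le\limsup\frac{\mathbb E\Delta}\gamma\le P_* \tag{1.10}$$

For $k=1$ the same holds for $D^+$ and $\Delta^+$.

(ii) Let $n\ge1$ be fixed, let $m^{4n-1}\ll d\ll m^{4n+3}$, and put $\gamma=G_n(m/d)^{1/2}$. Then (1.10) holds for $D^+$ and $\Delta^+$.

*Remark.* The steps come from products of patterns. Keeping only the strongest synapses gives a product of $j$ patterns, $j\ge3$ odd, a spurious energy per site of order $M^{-(j-1)/2}$. This exceeds the noise $(M/d)^{1/2}$ once $d\gg M^j$. From then on it must be cancelled, and each cancellation has a fixed price.

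The nearly optimal rules are explicit, and all their surviving synapses have the same modulus. In case (i), all but a small fraction of the survivors have $(\xi_i,\xi_j)$ near the Chebyshev points $(2mL)^{1/2}\cos(l\pi/k)$, $0\le l\le k$. For $k=1$ this agrees with the prescription of ref. 10. For $k=3$, eight ninths of the survivors have *half* the extreme Hebbian strength, and the remaining ninth have the extreme strength and are given the *opposite* sign. In case (ii), the values $(\xi_i,\xi_j)/\sqrt m$ concentrate near the nonzero roots of the Hermite polynomial of degree $2n+1$.

*Remark.* A union bound gives $P_*\le(\ln2)^{1/2}<3/\pi$. Hence the jump at $d=M^3$ also occurs for the unrestricted optimum $\Delta$. We do not determine the sharp constant for $\Delta$. By (1.10), nonlocal constructions can gain at most the factor $\pi P_*\approx2.4$ over local rules.

The main difficulty is the lower bound on $D$. A local rule need not use its coins, and then its $\binom N2$ couplings are functions of only $mN$ random bits. The usual universality theorem for independent couplings [9] does not apply. We replace it by a general comparison result.

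A *kernel* is an integrable function $r(z,w)$ on $\mathcal S^m\times[0,1]$, which we equip with the uniform probability. It defines the matrix $[r]_{ij}=r(\xi_i\xi_j,W_{ij})$, $i\ne j$, where $\xi_i\xi_j$ is the coordinatewise product. For $A\subset\{1,\dots,m\}$ put

$$\chi_A(z)=\prod_{\mu\in A}z^\mu,\qquad\hat r(A)=\mathbb E[r\chi_A],\qquad\lambda(r)=\max_A|\hat r(A)|$$

**Theorem 3.** Let $r=r_0+r_1+r_2$ and $b$ be kernels, depending on $N$, such that:

(a) $r_0$ is a linear combination of at most $N$ of the $\chi_A$, and $N\lambda(r_0)=O(1)$;

(b) $N\|r_1\|_1+N\|r_2\|_2^2=O(1)$ and $N\lambda(r_1)+N\lambda(r_2)\to0$;

(c) $0\le b\le(r_1+r_2)^2$, $\sup b\to0$, $N\mathbb Eb\to1$, and $N\max_{0<|A|<m}|\hat b(A)|\to0$.

Then $\liminf\mathbb E\|[r]\|\ge P_*$.

Section 2 contains the proof of Theorem 3. Theorem 1 is proved in Section 3 and Theorem 2 in Section 4. Two lemmas on quadrature are deferred to the Appendix. The letters $C$ and $c$ denote positive constants independent of $N$.

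## 2. A LOWER BOUND FOR DEPENDENT COUPLINGS

By multilinearity, the maximum in (1.2) may be taken over $[-1,1]^N$. We write $\bar r$ for the average of a kernel over $w$, and $(f*u)(y)=\mathbb E_x[f(xy)u(x)]$ for convolution on $\mathcal S^m$. Parseval's identity gives $\|\bar r*u\|_2\le\lambda(r)\|u\|_2$.

We begin with a crude estimate, proved by the symmetrization method of refs. 24 and 14.

**Lemma 2.1.** For every kernel $r$,

$$\tfrac12(N-1)\lambda(r)\le\mathbb E\|[r]\|\le2N\lambda(r)+10\sqrt N\,\|r\|_2 \tag{2.1}$$

*Proof.* For the lower bound, take $\sigma_i=\chi_A(\xi_i)$ and average.

For the upper bound, note that a uniformly random set $I$ of sites separates a given pair with probability $1/2$. Hence

$$N\mathbb E\|[r]\|\le2\max_I\mathbb E\max_\sigma\sum_{i\in I}|h_i(\sigma)|,\qquad h_i(\sigma)=\sum_{j\notin I}[r]_{ij}\sigma_j$$

Given $(\xi_j)_{j\notin I}$, the $h_i$ are i.i.d. Denote this conditional expectation by $\mathbb E'$. With independent signs $\epsilon_i$, symmetrization and contraction (ref. 18, Chapters 4 and 6) give

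$$\mathbb E\max_\sigma\sum_{i\in I}\big(|h_i|-\mathbb E'|h_i|\big)\le2\sum_{j\notin I}\mathbb E\Big|\sum_{i\in I}\epsilon_i[r]_{ij}\Big|\le2N^{3/2}\|r\|_2$$

Separating $r-\bar r$ from $\bar r$, we also have

$$\max_\sigma\mathbb E'|h_i(\sigma)|\le\sqrt N\|r\|_2+\sup_{|u|\le1}\sum_{j\notin I}|(\bar r*u)(\xi_j)|$$

By symmetrization and contraction again, the supremum has expectation at most

$$N\lambda(r)+2\,\mathbb E\,\mathbb E_x\Big|\sum_{j\notin I}\epsilon_j\bar r(x\xi_j)\Big|\le N\lambda(r)+2\sqrt N\|r\|_2$$

Adding these bounds gives (2.1). ∎

Assume now the hypotheses of Theorem 3. We shall replace the couplings by Gaussians one row at a time. Row-wise replacement based on a limit theorem for projections is used in a different setting in ref. 21. Here a one-sided statement suffices, and convexity will let us dispense with any Lindeberg condition.

Let $\omega=\chi_{\{1,\dots,m\}}$ be the parity, and put $\omega_i=\omega(\xi_i)$. Set

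$$v_\pm=\mathbb E[b\mid\omega=\pm1],\qquad b'=b-v_\omega,\qquad r'=r_1+r_2$$

Then $v_\pm\le3/N$ for large $N$, and

$$\delta\equiv N\lambda(r')+N\lambda(b')\to0 \tag{2.2}$$

Given $\xi$ and $W$, let the $g_{ij}$, $i<j$, be independent centered Gaussians with variances $v_{\omega_i\omega_j}$. Let $\mathbb E_i$ denote integration over $\xi_i$ conditioned on $\omega_i$, and over the $i$th rows of $W$ and $g$. Fix $\beta>0$ and an integer $n$, and put

$$\Phi(y)=\ln\Big(\frac1n\sum_{\alpha=1}^n\cosh\beta y_\alpha\Big),\qquad y\in\mathbb R^n$$

This function is nonnegative, even and convex, and its derivatives of orders one to three are bounded.

**Lemma 2.2.** Let

$$\Xi_i=\max_\tau\Big[\mathbb E_i\Phi\Big(\sum_{j\ne i}g_{ij}\tau_j\Big)-\mathbb E_i\Phi\Big(\sum_{j<i}g_{ij}\tau_j+\sum_{j>i}[r]_{ij}\tau_j\Big)\Big]_+$$

where the maximum is over all families of vectors $\tau_j\in\mathcal S^n$. Then $\max_i\mathbb E\Xi_i\to0$.

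*Proof.* Constants may depend on $\beta$ and $n$, and all estimates are uniform in $i$. Since $\Phi$ is nonnegative and Lipschitz, $\Xi_i\le C$. It is therefore enough to prove convergence in probability.

*Step 1: Uniform bounds.* For a kernel $f$, put $Z(f)^2=N\|[\bar f*\bar f]\|$. Conditioning on a parity at most doubles the expectation of a nonnegative variable. Expanding the square thus gives, for all $|c_j|\le1$,

$$\mathbb E_i\Big(\sum_{j>i}c_j[f]_{ij}\Big)^2\le2\|f\|_2^2\sum_{j>i}c_j^2+4Z(f)^2 \tag{2.3}$$

The same bound holds without the conditioning. By Lemma 2.1,

$$\mathbb EZ(f)^2\le2N^2\lambda(f)^2+10N^{3/2}\lambda(f)\|f\|_2$$

Hypothesis (a) gives $\|r_0\|_2^2=O(1/N)$. Hence $\mathbb EZ(r_0)^2=O(1)$ and $\mathbb EZ(r_2)^2\to0$. Using (2.3) for $r_2$ and the triangle inequality for $r_1$, we get

$$\mathbb E_i\Big|\sum_{j\in I}[r']_{ij}\tau_j\Big|\le C\big(\sqrt{|I|/N}+Z(r_2)\big) \tag{2.4}$$

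simultaneously for all $\tau$ and all $I\subset\{i+1,\dots,N\}$.

The functions $\zeta_\tau(x)=\sum_{j>i}r_0(x\xi_j)\tau_j$ belong to a nonrandom subspace of $L^2(\mathcal S^m;\mathbb R^n)$ of dimension at most $nN$. Their norms are at most $C(1+Z(r_0))$. Fix a small $\eta>0$. In this subspace, choose an $\eta$-net $\mathcal N$ of the ball of radius $1/\eta$, with $|\mathcal N|\le(3/\eta^2)^{nN}$. With probability at least $1-C\eta^2$, every $\zeta_\tau$ is within $\eta$ of $\mathcal N$.

*Step 2: Discarding a few indices.* Fix $\tau$ and $\zeta\in\mathcal N$, and condition on all the parities. For $i\le j\le N$ put

$$\Phi_j(y)=\mathbb E_g\Phi\Big(y+\sum_{l<i\text{ or }l>j}g_{il}\tau_l\Big)$$

We define $Y_j$ recursively, starting from $Y_i=\zeta(\xi_i)$. Given $Y_{j-1}$, let $u_1$ and $u_2$ be the first and second derivatives of $\Phi_j$ at $Y_{j-1}$ in the direction $\tau_j$. Call $j$ *good* if

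$$\big|\mathbb E_i\big(u_1[r']_{ij}\big)\big|+\big|\mathbb E_i\big(u_2[b']_{ij}\big)\big|\le\eta/N \tag{2.5}$$

and *bad* otherwise. Put $Y_j=Y_{j-1}+[r']_{ij}\tau_j$ if $j$ is good, and $Y_j=Y_{j-1}$ if it is bad. Whether $j$ is good depends only on $\xi_{i+1},\dots,\xi_j$.

The first expectation in (2.5) equals $(\bar r'*u)(\xi_j)$, where

$$u(x)=2\cdot\mathbb 1_{\{\omega(x)=\omega_i\}}\,\mathbb E_i[u_1\mid\xi_i=x]$$

This function is bounded by $C$ and is determined by $\xi_{i+1},\dots,\xi_{j-1}$. The second expectation has the same form. By (2.2), Parseval's identity and Chebyshev's inequality, the conditional probability that $j$ is bad, given $\xi_{i+1},\dots,\xi_{j-1}$, is at most $C\delta^2/\eta^2$. So for large $N$ the probability of more than $\eta N$ bad indices is at most

$$2^N(C\delta^2/\eta^2)^{\eta N} \tag{2.6}$$

This decays faster than any exponential, and there are at most $(6/\eta^2)^{nN}$ pairs $(\tau,\zeta)$. With probability tending to one, every pair therefore has at most $\eta N$ bad indices.

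*Step 3: Telescoping.* By convexity, $\Phi_j(y+t\tau_j)-\Phi_j(y)-t\,\partial_{\tau_j}\Phi_j(y)$ is nondecreasing in $|t|$ on either side of zero. Applying Taylor's formula at $\pm\sqrt s$, we obtain for $0\le s\le t^2$

$$\Phi_j(y+t\tau_j)\ge\Phi_j(y)+t\,\partial_{\tau_j}\Phi_j(y)+\tfrac12s\,\partial^2_{\tau_j}\Phi_j(y)-Cs^{3/2}$$

On the other hand,

$$\Phi_{j-1}(y)=\Phi_j(y)+\tfrac12v_{\omega_i\omega_j}\partial^2_{\tau_j}\Phi_j(y)+O(N^{-3/2})$$

Take $y=Y_{j-1}$, $t=[r']_{ij}$ and $s=[b]_{ij}$, and note that $\mathbb Eb^{3/2}=o(1/N)$. It follows that $\mathbb E_i\Phi_j(Y_j)-\mathbb E_i\Phi_{j-1}(Y_{j-1})$ is at least $-(\eta+o(1))/N$ for good $j$, and at least $-C/N$ for bad $j$. On the event of Step 2, summation gives

$$\mathbb E_i\Phi_N(Y_N)\ge\mathbb E_i\Phi_i(\zeta(\xi_i))-C\eta-o(1)\ge\Phi_i(0)-C\eta-o(1)$$

The last step uses that $\Phi_i$ is even and convex.

Now $\Phi_i(0)$ is the first term in the definition of $\Xi_i$. Choose $\zeta$ within $\eta$ of $\zeta_\tau$, and apply (2.4) to the set of bad indices. The second term in $\Xi_i$ then differs from $\mathbb E_i\Phi_N(Y_N)$ by at most $C(\sqrt\eta+Z(r_2))$. Thus $\Xi_i\le C(\sqrt\eta+Z(r_2))+o(1)$ with probability at least $1-C\eta^2-o(1)$. Since $\eta$ is arbitrary, the lemma follows. ∎

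*Proof of Theorem 3.* Put $F(R)=\ln\sum_\sigma e^{-\beta H_R(\sigma)}$. Let $R^{(i)}$ have the entry $g_{jl}$ when $\min(j,l)\le i$, and the entry $[r]_{jl}$ otherwise. Then

$$F(R^{(i-1)})-F(R^{(i)})=\ln\langle\cosh\beta h\rangle-\ln\langle\cosh\beta h'\rangle$$

Here $h(\sigma)$ and $h'(\sigma)$ are the local fields at $i$ for the two matrices. The bracket is the Gibbs average with site $i$ removed, which does not depend on the variables integrated by $\mathbb E_i$.

Draw $n$ independent replicas $\sigma^\alpha$ from this Gibbs measure. Jensen's inequality gives

$$\ln\langle\cosh\beta h\rangle\ge\big\langle\Phi\big(h(\sigma^1),\dots,h(\sigma^n)\big)\big\rangle$$

The logarithm is 1-Lipschitz on $[1,\infty)$, and $\mathbb E_i\cosh^2\beta h'(\sigma)\le e^{6\beta^2}$. Therefore

$$\mathbb E_i\ln\langle\cosh\beta h'\rangle\le\mathbb E_i\big\langle\Phi\big(h'(\sigma^1),\dots,h'(\sigma^n)\big)\big\rangle+e^{3\beta^2}n^{-1/2}$$

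Apply Lemma 2.2 with $\tau_j=(\sigma_j^1,\dots,\sigma_j^n)$ and sum over $i$. This gives

$$\mathbb EF([r])\ge\mathbb EF(g)-N\big(e^{3\beta^2}n^{-1/2}+o(1)\big)$$

We let $N$, then $n$, then $\beta$ tend to infinity, and obtain

$$\liminf\mathbb E\|[r]\|\ge\liminf N^{-1}\mathbb E\max_\sigma H_g(\sigma) \tag{2.7}$$

It remains to compare this two-species model with the SK model (see ref. 4 for related comparisons). Let $N_0$ be the size of the smaller parity class, so that $N_0/N\to1/2$ in probability. Retain $N_0$ sites in each class. By Jensen's inequality this does not increase the expected maximum.

If two configurations differ at $x$ sites of one class and $y$ sites of the other, their energy difference has variance

$$4(v_++v_-)\big[x(N_0-x)+y(N_0-y)\big]+4v_-(x-y)^2$$

Without the last term, this is the variance for two independent SK models on $N_0$ sites with coupling variance $v_++v_-\sim2/N$. By the Sudakov–Fernique inequality, the expected maximum is at least

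$$(2+o(1))P_*(N/2)^{3/2}(2/N)^{1/2}=(P_*+o(1))N$$

Together with (2.7), this proves the theorem. ∎

## 3. THE ORDER OF THE OPTIMAL ERROR

Write $S(z)=\sum_\mu z^\mu$, $\rho=S/m$ and $\rho_{ij}=\rho(\xi_i\xi_j)$, so that $J=[S]/N$. Since $m\le2LM$ and $pL\to0$, we have

$$m/N\ll\min\{1,M/d\} \tag{3.1}$$

Terms of order $(m/N)^{1/2}$ will therefore always be negligible.

The first lemma is an instance of the familiar Gaussian rounding argument.

**Lemma 3.1.** If the rows of $R$ have Euclidean norms $s_i$, then $\sum_is_i\le\pi N\|R\|$.

*Proof.* We may discard the zero rows. Let $x$ be a standard Gaussian vector, and put $\sigma_i^\pm=\operatorname{sgn}(x_i\pm(Rx)_i/s_i)$. For $i\ne j$,

$$\mathbb E\sigma_i^\pm\sigma_j^\pm=\frac2\pi\arcsin\Big(\frac{(R^2)_{ij}}{2s_is_j}\pm\frac{R_{ij}}2\Big(\frac1{s_i}+\frac1{s_j}\Big)\Big)$$

Since $\arcsin'\ge1$,

$$2N\|R\|\ge\mathbb E\big[H_R(\sigma^-)-H_R(\sigma^+)\big]\ge\frac2\pi\sum_{i<j}R_{ij}^2\Big(\frac1{s_i}+\frac1{s_j}\Big)=\frac2\pi\sum_is_i\qquad∎$$

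For a polynomial $Q$, let $|Q|_1$ be the sum of the moduli of its coefficients. We identify $Q$ with the kernel $Q(\rho)$. Each power of $\rho$ has nonnegative Fourier coefficients that sum to one. Hence

$$\|Q\|_\infty\le\sum_A|\hat Q(A)|\le|Q|_1 \tag{3.2}$$

All our lower bounds for unrestricted networks come from the following inequality.

**Proposition 3.2.** Let $B$ be a random coupling matrix, depending on the patterns in any way. Put

$$\mathcal E=\mathbb E\|B-J\|,\qquad V=\frac1N\sum_{i\ne j}\mathbb E\big(Q(\rho_{ij})\operatorname{sgn}B_{ij}\big)_+^2$$

where $\operatorname{sgn}0=0$. Then

$$\mathbb E[SQ]\le\big(\pi\mathcal E+\sqrt{m/N}\big)\sqrt V+6|Q|_1\mathcal E+3N^{-1/2}\|SQ\|_2 \tag{3.3}$$

*Proof.* We may assume $a=\mathbb E[SQ]>0$. Let $R=B-J$, and let $\bar{\mathbb E}$ denote expectation combined with the average over $i$. Put

$$y_i=\Big|\sum_jR_{ij}Q(\rho_{ij})\Big|+\Big|a-\sum_jJ_{ij}Q(\rho_{ij})\Big|$$

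For $\sigma,\sigma'\in\mathcal S^N$, polarization with the vectors $(\sigma\pm\sigma')/2$ gives $|(\sigma,R\sigma')|\le4N\|R\|$. Since $Q(\rho_{ij})=\sum_A\hat Q(A)\chi_A(\xi_i)\chi_A(\xi_j)$, the first terms of the $y_i$ sum to at most $4N|Q|_1\|R\|$. The sum in the second term has i.i.d. summands. Thus

$$\bar{\mathbb E}y_i\le4|Q|_1\mathcal E+2N^{-1/2}\|SQ\|_2$$

Let $t_i$ be the Euclidean norm of the $i$th row of $B$, and let $V_i=\sum_j(Q(\rho_{ij})\operatorname{sgn}B_{ij})_+^2$. Lemma 3.1 gives $\bar{\mathbb E}t_i\le\pi\mathcal E+\sqrt{m/N}$. Moreover,

$$a-y_i\le\sum_jB_{ij}Q(\rho_{ij})\le t_i\sqrt{V_i}$$

Since $x^{2/3}\ge x$ on $[0,1]$, this implies $a^{2/3}(1-y_i/a)\le t_i^{2/3}V_i^{1/3}$. Hölder's inequality now yields

$$a-\tfrac32\bar{\mathbb E}y_i\le a\big(1-\bar{\mathbb E}y_i/a\big)_+^{3/2}\le\sqrt V\,\bar{\mathbb E}t_i$$

and (3.3) follows. ∎

Every network considered here has, in expectation, at most $Nd$ nonzero entries. Consequently

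$$V\le d+N\mathbb E(Q^2-1)_+ \tag{3.4}$$

If $B$ is sign-preserving and $Q(x)\operatorname{sgn}x\le1$ for all $x$, then simply $V\le d$.

**Lemma 3.3.** Let $k$ be odd with $\alpha\equiv k(M/m)^{1/2}\le1$. Let $Q(x)=(-1)^{(k-1)/2}T_k(\sqrt Mx)$, where $T_k$ is the Chebyshev polynomial. Then $|Q|_1\le(9M)^{k/2}$, and

$$\Big|\frac{\mathbb E[SQ]}{k\sqrt M}-1\Big|\le e^{\alpha^2/2}-1,\qquad\|SQ\|_2\le Ck\sqrt M,\qquad\mathbb E(Q^2-1)_+\le C\alpha p \tag{3.5}$$

with an absolute constant $C$.

*Proof.* The bound on $|Q|_1$ follows from the recursion $T_{k+1}=2xT_k-T_{k-1}$.

The polynomial $(-1)^{(k-1)/2}T_k(x)=\sin(k\arcsin x)$ has linear term $kx$. For odd $j$, its coefficient of $x^j$ has modulus at most $k^j/j!$. With $X=S/\sqrt m$, this gives

$$|Q-\alpha X|\le\sinh(\alpha|X|)-\alpha|X|$$

The even moments of $X$ are at most the Gaussian ones, so $\mathbb E[X\sinh\alpha X]\le\alpha e^{\alpha^2/2}$ and $\|X\sinh\alpha X\|_2\le C\alpha$. The first two bounds in (3.5) follow.

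If $M=1$, then $\|Q\|_\infty\le1$ and the last bound is trivial. Otherwise $m=2LM$, and Hoeffding's inequality gives $\mathbb P(\sqrt M|\rho|>1+u)\le2pe^{-2Lu}$ for $u\ge0$. Since $T_k(1+u)\le e^{k\sqrt{2u}}$,

$$\mathbb E(Q^2-1)_+\le2p\int_0^\infty e^{-y}\big(e^{2\alpha\sqrt{2y}}-1\big)\,dy\le C\alpha p\qquad∎$$

For the upper bound we use a signed mixture of Riesz products. This is Pisier's device for estimating the Rademacher projection [23], whose kernel is $S$. The factor $\ln d$ in (1.6) is the counterpart of the logarithm in his inequality, which Bourgain showed to be necessary [6].

**Lemma 3.4.** For odd $k$ and $0<\theta\le(2M)^{-1/2}$,

$$D\le C\Big(k\theta^{k+1}+\frac k{\theta\sqrt d}+\sqrt{m/N}\Big) \tag{3.6}$$

with an absolute constant $C$. For $k=1$ the same bound holds for $D^+$.

*Proof.* With the measure $\nu_k$ of Lemma A.1, put

$$f(z)=\frac1\theta\int\prod_\mu(1+\theta xz^\mu)\,d\nu_k(x)$$

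Then $\hat f(A)=\theta^{|A|-1}\int x^{|A|}d\nu_k$, so that $\lambda(f-S)\le k\theta^{k+1}$. Each product is nonnegative, with mean one and second moment at most $e^{m\theta^2}\le1/p$. With $a=k/\theta$, we therefore have $\|f\|_1\le a$ and $\|f\|_2^2\le a^2/p$.

Set $q=\min\{1,p|f|/a\}$ and $\phi=(f/q)\mathbb 1_{\{w\le q\}}$, with $\phi=0$ where $f=0$. This is a local rule, because $f$ is a function of $S$ and $\mathbb Eq\le p$. It satisfies $\bar\phi=f$ and

$$\|\phi\|_2^2\le\|f\|_2^2+a\|f\|_1/p\le2a^2/p$$

Lemma 2.1, applied to $(\phi-S)/N$, gives (3.6). For $k=1$ we have $\nu_1=(\delta_1-\delta_{-1})/2$, and $f$ has the sign of $S$. ∎

**Lemma 3.5.** We have $\operatorname{Var}\Delta\le m/N$. For fixed $0<\eta<1$,

$$\mathbb E\Delta(p)\le(1+o(1))\big(D((1-\eta)p)+\sqrt{m/N}\big) \tag{3.7}$$

The same holds for $\Delta^+$ and $D^+$.

*Proof.* Define $\Delta_i$ in the same way as $\Delta$, but with the $i$th row and column of $B$ and $J$ set to zero. It does not depend on $\xi_i$, and

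$$0\le\Delta-\Delta_i\le N^{-1}\sum_j|J_{ij}|$$

The right side has second moment at most $m/N^2$. The Efron–Stein inequality gives the variance bound.

The entries of a matrix of the form (1.5) above the diagonal are pairwise independent. So a local rule with density at most $(1-\eta)p$ has at most $p\binom N2$ edges on an event $\Omega$ of probability $1-o(1)$. Then

$$\mathbb P(\Omega)\,\mathbb E\Delta\le\mathbb E[\Delta;\Omega]+\sqrt{m/N}\le\mathbb E\|B-J\|+\sqrt{m/N}$$

Both arguments respect the sign constraint. ∎

*Proof of Theorem 1.* We begin with the upper bounds. By Lemma 2.1, the rule $\phi=0$ has error at most $2+o(1)$, and the rule $\phi=p^{-1}S\mathbb 1_{\{w\le p\}}$ has error at most $10(m/d)^{1/2}$. Both are sign-preserving.

For the third term in (1.6), use Lemma 3.4 with $\theta=(2M)^{-1/2}$ and the least positive odd $k$ such that $\theta^{k+2}\le d^{-1/2}$. For the third term in (1.7), use $k=1$ and $\theta=\min\{(2M)^{-1/2},d^{-1/6}\}$. This bounds $D$ and $D^+$. Lemma 3.5 with $\eta=1/2$ transfers the bounds to $\mathbb E\Delta$ and $\mathbb E\Delta^+$.

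For the lower bounds, let $B$ be a minimizer or any local network. Let $k$ be the largest odd integer not exceeding

$$\min\big\{\sqrt{m/M},\ \max\{1,\ln d/\ln 9M\}\big\}$$

The polynomial of Lemma 3.3 then satisfies $\mathbb E[SQ]\ge k\sqrt M/3$ and $|Q|_1\le\max\{\sqrt M,\sqrt d\}$, and (3.4) gives $V\le Cd$. By (3.1) and (3.3),

$$\mathcal E\ge c\min\{1,k\sqrt{M/d}\} \tag{3.8}$$

This is the lower bound in (1.6).

If $B$ is sign-preserving, we also use

$$Q(x)=x/\theta-(x/\theta)^3,\qquad\theta=\max\{d^{-1/6},(6/m)^{1/2}\}$$

Here $Q(x)\operatorname{sgn}x\le1$, $|Q|_1\le2\sqrt d$ and $\|SQ\|_2\le C/\theta$. Since $\mathbb ES^4\le3m^2$, we have $\mathbb E[SQ]\ge1/(2\theta)$. By (3.1) and (3.8), $(m/N)^{1/2}=o(\mathcal E)$. Hence (3.3) gives

$$\mathcal E\ge c\min\{d^{-1/3},\sqrt{m/d}\}$$

Combined with (3.8), this is the lower bound in (1.7).

Finally, convergence in probability follows from these lower bounds, (3.1) and the variance bound of Lemma 3.5. ∎

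## 4. THE TWO STAIRCASES

In this section $m\ge(\ln N)^2$. For large $N$ we then have $M=m/(2L)\ge\sqrt m/2$.

Call a kernel *radial* if it is a function of $S$ and $w$. For $|A|=j$, the conditional expectation $\mathcal K_j=\mathbb E[\chi_A\mid S]$ is a normalized Krawtchouk polynomial, of degree $j$ in $S$. The parity $\omega$ is a function of $S$, and $\mathcal K_{m-j}=\omega\mathcal K_j$. We use the bound of Derksen *et al.* (ref. 13, Corollary 16):

$$|\mathcal K_j|\le(\rho^2+j/m)^{j/2},\qquad1\le j\le m \tag{4.1}$$

**Lemma 4.1.** Let $f$ be radial and vanish for $|\rho|>\theta$, where $m^{-1/2}\le\theta\le1/2$. Then for every integer $K\ge1$,

$$|\hat f(A)|\le C_K\theta^K\|f\|_1\qquad\text{if }K\le|A|\le m-K$$

*Proof.* We have $\hat f(A)=\mathbb E[f\mathcal K_{|A|}]$, and it suffices to bound $\mathcal K_j$ for $K\le j\le m/2$. On the support of $f$, (4.1) gives

$$|\mathcal K_j|\le(3/4)^{(j-K)/2}\big((1+j)\theta^2\big)^{K/2}\le C_K\theta^K\qquad∎$$

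For local rules, Theorem 3 improves the constant $1/\pi$ of Proposition 3.2 to $P_*$.

**Proposition 4.2.** Assume $d\le m^C$. Let $Q$ be polynomials and $\phi$ local rules, depending on $N$. Put $a=\mathbb E[SQ]$ and $\tilde Q=(Q\operatorname{sgn}\phi)_+$. Suppose that

$$a\ge c\sqrt M,\qquad|Q|_1\ll\sqrt d,\qquad\|\tilde Q\|_2^2\le(1+o(1))p \tag{4.2}$$

Then $\mathbb E\|B-J\|\ge(P_*-o(1))\,a/\sqrt d$.

*Proof.* Put $\gamma=a/\sqrt d$, $\psi=\phi/(N\gamma)$ and $r=\psi-S/(N\gamma)$, so that $[r]=(B-J)/\gamma$. Passing to a subsequence, we may assume $\mathbb E\|[r]\|=O(1)$. We verify the hypotheses of Theorem 3.

*Step 1: Moments.* Write $\psi=\psi_1+\psi_2$, where $\psi_1=\psi\mathbb 1_{\{|\psi|>1\}}$. The off-diagonal entries in one row of $[\psi]$ are i.i.d. By Lemma 3.1 and (3.1), the Euclidean norm $s$ of the row satisfies $\mathbb Es=O(1)$.

The sum $\sum_j\min\{1,[\psi]_{1j}^2\}$ is at most $s^2$, and its variance is at most its mean $u$. If $u\ge8$, Chebyshev's inequality gives $\mathbb Es\ge(u/8)^{1/2}$. Thus $u=O(1)$.

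Next, $s$ is at least $\sum_j|[\psi_1]_{1j}|$ divided by the square root of the number of nonzero terms in this sum. Independence and Jensen's inequality give $\mathbb Es\ge(N-1)\|\psi_1\|_1(1+u)^{-1/2}$. Hence

$$N\|\psi_1\|_1+N\|\psi_2\|_2^2=O(1) \tag{4.3}$$

*Step 2: Truncation.* Let $\theta=4m^{-1/4}$, so that $\mathbb P(|\rho|>\theta)\le2N^{-8}$. Replace $\phi$ by $\phi\mathbb 1_{\{|\rho|\le\theta\}}$. This preserves (4.2) and (4.3). It changes the matrix only on the event $\Omega'$ that some $|\rho_{ij}|$, $i\ne j$, exceeds $\theta$.

By pairwise independence, each new entry satisfies $\mathbb E[|[\psi]_{ij}|;\Omega']\le N^{-6}\|\psi\|_1$. Also $|S|/(N\gamma)\le C\sqrt N$. So $\mathbb E\|[r]\|$ increases by at most $o(1)$, and we may work with the truncated rule.

*Step 3: Decomposition.* Fix $K$ such that $\theta^K\sqrt d\to0$. The support of $\psi_2$ has probability at most $p$, so $\|\psi_2\|_1\le C\sqrt d/N$. By Lemma 4.1, $N\hat\psi_2(A)\to0$ uniformly over $K\le|A|\le m-K$.

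Let $f$ be the orthogonal projection of $\psi_2$ on the span of the remaining characters. It is the sum of two orthogonal parts: a polynomial of degree less than $K$ in $z$, and $\omega$ times another such polynomial. Bonami's inequality (ref. 22, Chapter 9) gives $\|f\|_4\le C\|f\|_2$. Since

$$\|f\|_2^2=\mathbb E[\psi_2f]\le p^{1/4}\|\psi_2\|_2\|f\|_4$$

we get $\|f\|_2^2\le Cp^{1/2}/N$.

Let $l_2$ consist of those terms of $f$ whose coefficients exceed $p^{1/8}/N$ in modulus. It has at most $Cp^{1/4}N$ terms. Let $l_1=\mathbb E[\psi_1\mid\omega]$, which is $O(1/N)$. Both kernels are radial, and

$$\|l_1+l_2\|_2\ll N^{-1/2} \tag{4.4}$$

Put

$$r_0=l_1+l_2-S/(N\gamma),\qquad r_1=\psi_1-l_1,\qquad r_2=\psi_2-l_2$$

By construction $N\lambda(r_2)\to0$, and Lemma 4.1 with $K=1$ gives $N\lambda(r_1)\le C\theta$. With (4.3), this proves (b). Lemma 2.1 gives $N\lambda(r)=O(1)$, and hence $N\lambda(r_0)=O(1)$. Since $r_0$ has $o(N)$ terms, (a) holds too.

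*Step 4: Variance.* By (3.2), $|\mathbb E[rQ]|\le\lambda(r)|Q|_1\ll\sqrt d/N$. Therefore

$$\mathbb E[|\psi|\tilde Q]\ge\mathbb E[\psi Q]=(1+o(1))\sqrt d/N \tag{4.5}$$

Let $\epsilon=(|Q|_1/\sqrt d)^{1/2}$, which tends to zero, and put

$$b=\min\{(r_1+r_2)^2,\epsilon^2\}\,\mathbb 1_{\{\phi\ne0\}}$$

On the support of $\phi$,

$$|\psi|\le\sqrt b+|l_1+l_2|+|r_1|+r_2^2/\epsilon$$

Multiply by $\tilde Q$ and integrate. Use the Schwarz inequality for the first two terms and $\tilde Q\le|Q|_1$ for the other two. By (4.2), (4.4) and (b),

$$\mathbb E[|\psi|\tilde Q]\le(1+o(1))\sqrt{p\,\mathbb Eb}+o(\sqrt d/N)$$

Comparison with (4.5) gives $\liminf N\mathbb Eb\ge1$. Multiplying $b$ by a factor at most one, we may arrange that $N\mathbb Eb\to1$. Lemma 4.1 with $K=1$ gives the last condition in (c). Theorem 3 now proves the proposition. ∎

The matching construction turns a quadrature formula into a local rule. We write $|\nu|$ for the total variation of $\nu$.

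**Proposition 4.3.** Fix $K\ge1$ and a finitely supported signed measure $\nu=\sum_lc_l\delta_{x_l}$ with at least $K+1$ atoms. Let $t=t(N)\ge1$ and $X=S/(t\sqrt m)$. Suppose that

$$t^2\,\mathbb EX^{j+1}\to\int x^jd\nu\qquad(0\le j\le K) \tag{4.6}$$

$$\limsup\frac{t^2\max_lx_l^2}{2L}<1,\qquad d\ll(m/t^2)^{K+1} \tag{4.7}$$

Then $D\le(P_*+o(1))|\nu|t^{-1}(m/d)^{1/2}$. If $c_lx_l>0$ for all $l$, the same bound holds for $D^+$.

*Proof.* Consider the events

$$I_{l,\pm}=\{|X-x_l|\le L^{-1/4},\ \omega=\pm1\}$$

They are disjoint for large $N$. On them $|\rho|\le Ct/\sqrt m$, which tends to zero by (4.7).

Stirling's formula gives $\mathbb P(S=s)\ge cm^{-1/2}\exp(-(1+o(1))s^2/2m)$ for attainable $s=o(m)$. The attainable values with a given parity have spacing four, and $\sqrt mL^{-1/4}\to\infty$. Hence, by (4.7),

$$\mathbb P(I_{l,\pm})\ge cL^{-1/4}\exp\big(-(\tfrac12+o(1))t^2(|x_l|+L^{-1/4})^2\big)\gg p \tag{4.8}$$

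For each parity, the matrix $(\mathbb E[X^j\mid I_{l,\pm}])_{j,l}$ converges to a Vandermonde matrix of full row rank $K+1$. By (4.6), there are numbers $c_{l,\pm}\to c_l$ such that

$$\sum_lc_{l,\pm}\mathbb E[X^j\mid I_{l,\pm}]=t^2\,\mathbb EX^{j+1}\qquad(0\le j\le K) \tag{4.9}$$

Define

$$f=\frac{\sqrt m}{2t}\sum_{l,\pm}\frac{c_{l,\pm}}{\mathbb P(I_{l,\pm})}\mathbb 1_{I_{l,\pm}},\qquad a=\|f\|_1,\qquad q=\frac{p|f|}a$$

and let

$$\phi=\frac ap(\operatorname{sgn}f)\mathbb 1_{\{w\le q\}} \tag{4.10}$$

We have $a\sim|\nu|\sqrt m/t\ge c\sqrt M$ and $\mathbb Eq=p$. By (4.8), $\sup q\to0$. So $\phi$ is a local rule with $\bar\phi=f$, and for large $N$ it is sign-preserving if all $c_lx_l>0$. Put $\gamma=a/\sqrt d$ and write

$$B-J=\frac1N[f-S]+\gamma R,\qquad R=d^{-1/2}\big[(\operatorname{sgn}f)(\mathbb 1_{\{w\le q\}}-q)\big] \tag{4.11}$$

We first show that the first term is negligible. By (4.9), $\mathbb E[fS^j]=\mathbb ES^{j+1}$ and $\mathbb E[f\omega S^j]=0$ for $0\le j\le K$. So the Fourier coefficients of $f-S$ vanish for $|A|\le K$ and for $|A|\ge m-K$. Lemma 4.1 and (4.7) give

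$$\lambda(f-S)\le Ca(t/\sqrt m)^{K+1}\ll\gamma$$

Also $\|f\|_2^2/N\le\gamma^2\sup q$. By Lemma 2.1 and (3.1), the first term of (4.11) has expected norm $o(\gamma)$.

It remains to show that $\mathbb E\|R\|\to P_*$. Given the patterns, the entries of $R$ above the diagonal are independent, centered and bounded by $d^{-1/2}$. Their variances are $[v]_{ij}$, where $v=q(1-q)/d$.

We have $N\mathbb Ev\to1$. Since $c_{l,+}-c_{l,-}\to0$, we also have $N\mathbb E[v\omega]\to0$. Lemma 4.1 handles the other Fourier coefficients, so $N\lambda(v-1/N)\to0$. Moreover $N\|v\|_2^2\le1/d$. Lemma 2.1 thus gives

$$\mathbb E\|[v-1/N]\|\to0 \tag{4.12}$$

Fix $\beta>0$ and consider

$$\tilde F(R)=\frac1{\beta N}\ln\sum_{s=\pm1}\sum_\sigma e^{\beta sH_R(\sigma)}$$

This differs from $\|R\|$ by at most $2/\beta$, and its third derivative in any entry is $O(\beta^2/N)$. As in ref. 9, replace the entries one by one with Gaussians of the same conditional variance. This changes $\mathbb E\tilde F$ by $O(\beta^2d^{-1/2})$.

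Now interpolate the variances linearly to $1/N$. Given the patterns, the derivative of the expectation of $\tilde F$ has modulus

$$\frac\beta{2N}\Big|\sum_{i<j}\big([v]_{ij}-1/N\big)\big(1-\mathbb E_g\langle s\sigma_i\sigma_j\rangle^2\big)\Big|\le\beta\,\|[v-1/N]\|$$

To see the inequality, write the square with two replicas. By (4.12), the interpolation changes $\mathbb E\tilde F$ by $o(1)$. For the SK couplings at its endpoint, the expected norm tends to $P_*$ by (1.8), symmetry and Gaussian concentration. Letting $\beta\to\infty$ completes the proof. ∎

*Proof of Theorem 2.* We start with the lower bounds.

In case (i), take $Q$ from Lemma 3.3. Here $\alpha=k(2L)^{-1/2}\to0$, so

$$\mathbb E[SQ]\sim k\sqrt M,\qquad\mathbb E(Q^2-1)_+\ll p,\qquad|Q|_1\le(9M)^{k/2}\ll\sqrt d$$

In case (ii), take $Q(x)=h(\sqrt mx)$ with $h$ from Lemma A.2. The moments of $S/\sqrt m$ converge to the Gaussian ones, so

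$$\mathbb E[SQ]\sim G_n\sqrt m,\qquad Q(x)\operatorname{sgn}x\le1,\qquad|Q|_1\le Cm^{(4n-1)/2}\ll\sqrt d$$

In both cases $\|SQ\|_2=O(\mathbb E[SQ])$. For the networks in question we have $V\le(1+o(1))d$, and for the local ones (4.2) holds. Proposition 3.2 gives the lower bound $1/\pi$ in (1.10), and Proposition 4.2 gives the lower bound $P_*$.

We turn to the upper bounds, and fix a small $\eta>0$.

In case (i), let $\nu_k'$ be twice the image of $\nu_k$ under $x\mapsto x/2$. Take

$$\nu=(1-\eta)\nu_k+\eta\nu_k',\qquad K=k+1,\qquad t=(1-\eta)\sqrt{2L}$$

For small $\eta$ this measure has at least $k+3$ atoms, and $|\nu|\le(1+\eta)k$. Since $t\to\infty$, the left side of (4.6) tends to $\delta_{j,1}$, which equals the right side by Lemma A.1. Condition (4.7) holds because $|x_l|\le1$ and $d\ll M^{k+2}$. Proposition 4.3 gives

$$\limsup D/\gamma\le P_*(1+\eta)/(1-\eta)$$

For $k=1$ all $c_lx_l$ are positive, so this bound holds for $D^+$ as well.

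In case (ii), take $\nu(dx)=x\,\mu(dx)$ with $\mu$ from Lemma A.2, and let $K=4n+2$ and $t=1$. Conditions (4.6) and (4.7) hold, and all $c_lx_l$ are positive. Hence

$$\limsup D^+/\gamma\le P_*(G_n+\eta)/G_n$$

Letting $\eta\downarrow0$ proves the claims about $D$ and $D^+$. Replacing $p$ by $(1-\eta)p$ preserves the hypotheses and multiplies $\gamma$ by $(1-\eta)^{-1/2}+o(1)$. The upper bounds on $\mathbb E\Delta$ and $\mathbb E\Delta^+$ therefore follow from (3.7). ∎

## APPENDIX

We collect the facts about quadrature used above. Lemma A.1 is the classical interpolation formula behind Bernstein's inequality at the origin. Lemma A.2 follows the Chebyshev–Markov–Stieltjes method. For Gauss quadrature, see ref. 26.

**Lemma A.1.** For odd $k$ there is a signed measure $\nu_k$ on the points $x_l=\cos(l\pi/k)$, $0\le l\le k$, such that $|\nu_k|=k$ and

$$\int x^jd\nu_k=\delta_{j,1}\qquad(0\le j\le k+1) \tag{A.1}$$

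*Proof.* The polynomial $U(x)=\prod_l(x-x_l)$ is even and does not vanish at zero. Differentiating the Lagrange interpolation formula at zero gives, for $\deg Q\le k$,

$$Q'(0)=\sum_lc_lQ(x_l),\qquad c_l=-\frac{U(0)}{x_l^2\,U'(x_l)}$$

Put $\nu_k=\sum_lc_l\delta_{x_l}$. This measure is odd, so it also annihilates $x^{k+1}$. The $c_l$ alternate in sign, and $T_k(x_l)=(-1)^l$. Hence $|\nu_k|=|T_k'(0)|=k$. ∎

**Lemma A.2.** Let $n\ge1$ and let $g$ be a standard Gaussian.

(i) There is an odd polynomial $h$ of degree at most $4n-1$ such that $h\le1$ on $(0,\infty)$ and $\mathbb E[gh(g)]=G_n$.

(ii) For every $\eta>0$ there is a finitely supported probability measure $\mu$, with at least $4n+3$ nonzero atoms, whose moments agree with those of $g$ up to order $4n+3$ and for which $\int|x|\,d\mu\le G_n+\eta$.

(iii) $G_n$ increases strictly to $(2/\pi)^{1/2}$.

*Proof.* (i) Let $x_1,\dots,x_n$ be the positive nodes of the symmetric measure $\mu_n$. Let $u$ be the polynomial of degree at most $2n-1$ that agrees with $y^{-1/2}$, together with its first derivative, at each $x_l^2$. The $2n$th derivative of $y^{-1/2}$ is positive. The interpolation remainder formula therefore gives $u(y)\le y^{-1/2}$ for $y>0$, with equality only at the $x_l^2$.

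Put $h(x)=xu(x^2)$. Since $\mu_n$ is exact up to degree $4n+1$,

$$\mathbb E[gh(g)]=\int xh\,d\mu_n=G_n$$

(ii) Consider the tridiagonal symmetric matrix of size $2n+3$ with zero diagonal and off-diagonal entries $1,\sqrt2,\dots,\sqrt{2n+1},T$. Let $\mu^T$ be its spectral measure at the first basis vector.

Apart from its last off-diagonal entry, this is a section of the Jacobi matrix of the normal law. A closed walk from the first site that uses the last edge has length at least $4n+4$. Hence $\mu^T$ has Gaussian moments up to order $4n+3$.

Eliminating the last two sites from the resolvent at a nonreal point $z$ produces the Schur correction $(2n+1)z/(z^2-T^2)$. This tends to zero as $T\to\infty$. So $\mu^T$ converges weakly to the spectral measure of the leading block of size $2n+1$, which is $\mu_n$. All second moments equal one, so $\int|x|\,d\mu^T\to G_n$.

Take $T$ large and mix $\mu^T$ with a small multiple of $\mu_{2n+2}$. The latter has $4n+4$ nonzero atoms and the required moments.

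(iii) The measure $\mu_{n+1}$ has $n+1$ positive atoms, while $h=1$ at only $n$ positive points. Thus

$$G_n=\int xh\,d\mu_{n+1}<G_{n+1}$$

By the method of moments, $\mu_n$ converges to the normal law. The second moments equal one, so $G_n\to\mathbb E|g|=(2/\pi)^{1/2}$. ∎
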